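\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\HH}{\mathbb H}
\newcommand{\YY}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathsf W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1.} \emph{#2.}\ }

\title{Approximate Controllability of Nonlocal Stochastic Integrodifferential Systems with Unbounded Coefficients, and Critical Noise Growth in the Memoryless Case}
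\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study stochastic integrodifferential systems in a Hilbert space with a compact resolvent operator, Carath\'eodory coefficients and a control in the drift only. The nonlocal initial condition is imposed in the mean and has a sublinear integrand. Solutions are martingale solutions, and are strong when the drift and diffusion are Lipschitz. For bounded coefficients, mean-square approximate controllability holds if and only if the linear part is approximately controllable in arbitrarily small time. Under a Kalman condition we allow a drift of order $o(\|x\|)$ and a diffusion of order $o(\|x\|^{1/2})$. Suppose next that there is no memory, that the linear part $(A,C)$ is approximately controllable, and that $\ker C^*$ is a subspace of $\mathcal D(A^*)$ of finite dimension $d$. Then the critical growth of the diffusion is $\|x\|/\sqrt{\log\|x\|}$ for $d=1$ and $\|x\|^{1/2}$ for $d\ge2$, while linear growth is allowed for $d=0$.
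\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification:}} 93B05, 60H15, 60H20, 45D05.

\section{Introduction}
We ask how fast the nonlinear terms may grow if the following system is to inherit approximate controllability from its linear part:
\begin{equation}\label{sys}
\begin{cases}
\mathrm d\vartheta(t)=\Big[A\vartheta(t)+\displaystyle\int_0^t\Pi(t-s)\vartheta(s)\dd s+Cu(t)+f(t,\vartheta(t))\Big]\mathrm dt+g(t,\vartheta(t))\dd\W(t),\\[2mm]
\vartheta(0)=h(\vartheta):=\E\displaystyle\int_0^c\zeta(s,\vartheta(s))\dd s .
\end{cases}
\end{equation}
Here $t\in J=[0,c]$, and the state and the control take values in real separable Hilbert spaces $\HH$ and $\YY$. The operator $A$ generates a $C_0$-semigroup $T$ on $\HH$, the operators $\Pi(t)$ are defined on $\mathcal D(A)$, $C:\YY\to\HH$ is bounded, and $\W$ is a Wiener process.

For linear equations with additive noise, Mahmudov \cite{M1} related stochastic approximate controllability to deterministic approximate controllability in small time. Linear multiplicative noise can destroy the property. Criteria for that case are given by Buckdahn, Quincampoix and Tessitore \cite{BQT} and Goreac \cite{Go}, and L\"u and Wang \cite{LW1} recently classified finite-dimensional linear systems with constant coefficients. In \cite{LW2}, deterministic controllability is transferred to linear stochastic evolution equations by means of a second control, which acts on the diffusion through a right-invertible operator. For abstract semilinear equations with a drift control only, the usual method is that of \cite{M2}, which assumes uniformly bounded nonlinearities.

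Nonlocal terms that are neither compact nor Lipschitz were considered by Ding and Li \cite{DL}; see \cite{JAM} for recent deterministic results with memory. The closest work to ours is by Ly, Kasinathan, Kasinathan, Chalishajar and Diop \cite{Ly}. Their Theorem 4.2 asserts approximate controllability when the resolvent is compact, $f$ and $g$ are Carath\'eodory and uniformly bounded, the linear part is approximately controllable on $J$, and an inequality restricting the growth of the data holds.

That statement needs four adjustments, each justified by a counterexample in Section \ref{ex}. First, the nonlocal term must take values in $\HH$, as required in \cite[(H3)]{Ly}. We ensure this by the expectation in \eqref{sys}, which changes nothing when the integral is deterministic. Second, for merely continuous coefficients the probability space must be part of the solution. Third, the linear part must be approximately controllable in small time. Fourth, for a general linear part, sublinear growth of $\zeta$ is not enough.

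In this setting, with a compact resolvent and sublinear $\zeta$, we prove the following.
\begin{itemize}
\item For bounded $f,g,\zeta$, small-time approximate controllability of the linear part is necessary and sufficient. It remains sufficient up to an unbounded rate of growth that depends only on the linear part. No smallness condition is needed.
\item Under a Kalman condition, which holds for the heat equation with memory in \cite{Ly}, it suffices that $f=o(\|x\|)$ and $g=o(\|x\|^{1/2})$. If $C$ has dense range, $f$ and $g$ may grow linearly.
\item Let $\Pi=0$, let the linear part be approximately controllable, and let $\ker C^*\subset\mathcal D(A^*)$ have finite dimension $d\geq1$. The critical growth of $g$ is $\|x\|/\sqrt{\log\|x\|}$ if $d=1$ and $\|x\|^{1/2}$ if $d\ge2$. Every $g$ of smaller order preserves approximate controllability, and some $g$ of critical order, with an arbitrarily small constant, destroys it.
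\end{itemize}
Several ideas are borrowed. Acting only on a short final interval is the technique of Bashirov and Ghahramanlou \cite{BG}. The construction of martingale solutions by compactness follows G\k{a}tarek and Go\l dys \cite{GG}. That tall thin spikes are negligible for sublinear integrands is familiar from Peetre's work \cite{Pe}, and the mixing in Section \ref{exist} is in the spirit of relaxed controls.

Section \ref{prel} collects the tools. Section \ref{exist} constructs solutions of the nonlocal problem that end near a given target. Section \ref{main} contains the controllability theorem and its sharpness, and Section \ref{ex} the examples.

\section{Preliminary results}\label{prel}
We write $K$ for constants that may change from line to line and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. We fix an orthonormal basis $(e_j)$ of $\HH$. The orthogonal projections onto $\operatorname{span}\{e_j:j\le m\}$ and onto $\overline{C\YY}$ are $P_m$ and $P$. Conditions such as $\|f(t,x)\|=o(\|x\|)$ refer to $\|x\|\to\infty$, uniformly in $t$.

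\subsection{Wiener process}
The process $\W$ takes values in a separable Hilbert space $\mathbb K$ and has a trace class covariance $\mathcal Q\ne0$. Its augmented filtration is $(\mathcal F^\W_t)$, and $L_2^0$ is the space of Hilbert--Schmidt operators from $\mathcal Q^{1/2}\mathbb K$ to $\HH$. We let $\beta$ be a standard real Brownian motion obtained by normalizing one coordinate of $\W$. A term $g\dd\beta$ with $g\in\HH$ is thus a special case of $g\dd\W$.

\begin{lemma}\label{sto}
Let $Z$ be a progressively measurable $L_2^0$-valued process.
\begin{enumerate}
\item[(i)] \cite{Se} For $p\ge2$ we have $\|\int_0^cZ\dd\W\|_p\le K\sqrt p\,(\int_0^c\|Z(s)\|_p^2\dd s)^{1/2}$, with $K$ independent of $p$.
\item[(ii)] \cite[Chapter 7]{DZ} If $\E\int_0^c\|Z\|^4\dd s<\infty$, then $\int_0^tT(t-s)Z(s)\dd\W(s)$ has a continuous version, and the fourth moment of its supremum norm is at most $K\E\int_0^c\|Z\|^4\dd s$.
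\item[(iii)] \cite[Lemma 2.1]{DGT} Let $\W_n$ be $\mathcal Q$-Wiener processes and $Z_n$ progressively measurable processes, for filtrations that may depend on $n$. If $\W_n\to\W$ in $C(J;\mathbb K)$ and $Z_n\to Z$ in $L^2(J;L_2^0)$, both in probability, then $\int_0^cZ_n\dd\W_n\to\int_0^cZ\dd\W$ in probability.
\end{enumerate}
\end{lemma}

\subsection{Integrodifferential equation}
The resolvent operator of Grimmer \cite{Gr} is the strongly continuous family $\Re(t)$ of bounded operators that solves the homogeneous linear equation. It satisfies $\Re(0)=I$, and for $x\in\mathcal D(A)$ the function $\Re(\cdot)x$ is $C^1$ with
\begin{equation}\label{res}
\Re'(t)x=\Re(t)Ax+\int_0^t\Re(t-s)\Pi(s)x\dd s .
\end{equation}
If $\Pi=0$, then $\Re=T$. We assume throughout:
\begin{enumerate}
\item[\textbf{(R)}] The resolvent operator exists, and is compact and norm continuous for $t>0$.
\end{enumerate}
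Under the usual conditions on $\Pi$, this holds when $T$ is compact; see \cite{DGS} and \cite[Section 2.2]{Ly}. Put $M=\sup_J\|\Re(t)\|$. The \emph{response} to a control $v$ is
\[
z_v(t)=\int_0^t\Re(t-s)Cv(s)\dd s .
\]
We shall use three conditions on the linear part.
\begin{enumerate}
\item[\textbf{(L1)}] The set $\{z_v(c):v\in L^2(J;\YY)\}$ is dense in $\HH$.
\item[\textbf{(L2)}] The set $\{z_v(\delta):v\in L^2(J;\YY)\}$ is dense in $\HH$ for every $\delta\in(0,c]$.
\item[\textbf{(L3)}] The vectors $w^{(k)}(0)$, where $k\ge0$, $b\in\overline{C\YY}$ and $w=\Re(\cdot)b\in C^k(J;\HH)$, span a dense subspace of $\HH$.
\end{enumerate}
In finite dimension and without memory, (L3) is Kalman's rank condition.

To imitate an impulse, put $L_\eta=\eta^{-1}C^*(\eta I+CC^*)^{-1}$ for $\eta>0$. The response to $\one_{(0,\eta]}L_\eta b$ is $\Re_\eta(t)b$, where
\[
\Re_\eta(t)=\frac1\eta\int_0^{t\wedge\eta}\Re(t-s)\dd s\;CC^*(\eta I+CC^*)^{-1}.
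\]
\begin{lemma}\label{imp}
We have $\|\Re_\eta(t)\|\le M$, and $\sup_{t\in[\delta,c]}\|\Re_\eta(t)-\Re(t)P\|\to0$ as $\eta\to0$, for every $\delta\in(0,c]$.
\end{lemma}
\begin{proof}
The operators $CC^*(\eta I+CC^*)^{-1}$ are self-adjoint contractions that converge strongly to $P$. After composition with a compact operator the convergence holds in norm, uniformly over the norm-compact set $\{\Re(t):\delta/2\le t\le c\}$. Norm continuity of $\Re$ gives the claim.
\end{proof}

A \emph{gauge} is a continuous, concave, nondecreasing function $\Phi:\R_+\to\R_+$ with $\Phi(0)=0$ and $\Phi(\rho)=o(\rho)$ at infinity. A gauge is subadditive and satisfies $\Phi(\lambda\rho)\le(1+\lambda)\Phi(\rho)$ and $\Phi(\rho)\le K(1+\rho)$. Every locally bounded function of order $o(\rho)$ lies below a function $\inf_n(K_n+\rho/n)$ with $K_n\geq0$, hence below a constant plus a gauge.

\section{Existence of mild solutions of system \eqref{sys}}\label{exist}
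The coefficients $f,\zeta:J\times\HH\to\HH$ and $g:J\times\HH\to L_2^0$ satisfy the following hypotheses.
\begin{enumerate}
\item[\textbf{(H1)}] They are measurable in $t$ and continuous in $x$, and $\|f(t,x)\|+\|g(t,x)\|\le K(1+\|x\|)$.
\item[\textbf{(H2)}] $\|\zeta(t,x)\|\le\tau_\zeta(t)+\Phi(\|x\|)$ for some $\tau_\zeta\in L^1(J)$ and some gauge $\Phi$.
\end{enumerate}

\begin{definition}
A \emph{mild (martingale) solution} consists of a filtered probability space satisfying the usual conditions, a $\mathcal Q$-Wiener process $\W$ for this filtration, and progressively measurable processes $u\in L^2(\Omega\times J;\YY)$ and $\vartheta\in C(J;L^2(\Omega;\HH))$ such that, with $x=h(\vartheta)$,
\begin{equation}\label{mild}
\vartheta(t)=\Re(t)x+z_u(t)+\int_0^t\Re(t-s)f(s,\vartheta(s))\dd s+\int_0^t\Re(t-s)g(s,\vartheta(s))\dd\W(s)
\end{equation}
almost surely for each $t$. It is \emph{strong} if $u$ and $\vartheta$ are adapted to $(\mathcal F_t^\W)$. System \eqref{sys} is \emph{approximately controllable} if, for every Borel map $\xi:C(J;\mathbb K)\to\HH$ with $\E\|\xi(\W)\|^2<\infty$ and every $\eps>0$, some mild solution satisfies $\E\|\vartheta(c)-\xi(\W)\|^2<\eps$.
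\end{definition}

Call a target \emph{simple} if it takes finitely many values and is $\mathcal F^\W_{t}$-measurable for some $t<c$. Simple targets are dense by martingale convergence, so it suffices to approximate them.

Let $F(\rho)$ and $G(\rho)$ be the suprema of $\|f(t,x)\|$ and $\|g(t,x)\|$ over $t\in J$ and $\|x\|\le\rho+1$. Let $\mathcal L$ be the class of pairs $(\tilde f,\tilde g)$ that are measurable in $t$, Lipschitz in $x$ uniformly in $t$, and satisfy
\[
\|\tilde f(t,x)\|\le F(\|x\|),\qquad\|\tilde g(t,x)\|\le G(\|x\|).
\]
Given such a pair, a vector $x\in\HH$ and an $(\mathcal F_t^\W)$-adapted control $u$, the contraction principle gives a unique solution $X=X^{x,u}$ of \eqref{mild} with coefficients $(\tilde f,\tilde g)$. No nonlocal condition is imposed on $X$.

\begin{lemma}\label{apr}
Let $(\tilde f,\tilde g)\in\mathcal L$, $\|x\|\le r$ and $\E\int_0^c\|u\|^2\dd t\le\Lambda$. Then $\sup_J\|X(t)\|_2\le K_0(1+r+\sqrt\Lambda)$, with $K_0$ independent of these data. For fixed $r,\Lambda$ and $t_*>0$, uniformly in the data and in $s,t\in[t_*,c]$,
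\[
\lim_{m\to\infty}\|(I-P_m)X(t)\|_2=0,\qquad\lim_{|t-s|\to0}\|X(t)-X(s)\|_2=0 .
\]
\end{lemma}
\begin{proof}
The linear growth bound is uniform over $\mathcal L$, so the first claim follows from It\^o's isometry and Gronwall's lemma. The isometry and the Cauchy--Schwarz inequality then give
\begin{align*}
\|(I-P_m)X(t)\|_2^2&\le K\Big(\|(I-P_m)\Re(t)\|^2+\int_0^c\|(I-P_m)\Re(s)\|^2\dd s\Big),\\
\|X(t+\eta)-X(t)\|_2^2&\le K\Big(\eta+\|\Re(t+\eta)-\Re(t)\|^2+\int_0^{c-\eta}\|\Re(s+\eta)-\Re(s)\|^2\dd s\Big).
\end{align*}
Apply (R) and dominated convergence.
\end{proof}

The next hypothesis concerns only these Cauchy problems. It will be verified in Section \ref{main}.
\begin{enumerate}
\item[\textbf{(H3)}] For every simple target $a$ and all $r,\eps>0$ there are $t_0\in(0,c)$ and $\Lambda<\infty$ with the following property. For each pair in $\mathcal L$ and each $\|x\|\le r$, some adapted control $u$ vanishing on $[0,t_0]$ satisfies
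\[
\E\int_0^c\|u\|^2\dd t\le\Lambda,\qquad\E\|X^{x,u}(c)-a\|^2\le\eps,\qquad\E\int_{t_0}^c\Phi(\|X^{x,u}\|)\dd t\le1 .
\]
\end{enumerate}

\begin{theorem}\label{red}
Assume (R) and (H1)--(H3). For every simple target $a$ and every $\eps>0$, system \eqref{sys} has a mild solution with $\E\|\vartheta(c)-a\|^2\le3\eps$. If $f$ and $g$ are Lipschitz in $x$ uniformly in $t$, the solution can be taken strong.
\end{theorem}
\begin{proof}
Choose $r$ with $\|\tau_\zeta\|_{L^1}+c\,\Phi(K_0(1+r))+2\le r$, and take $t_0,\Lambda$ from (H3). Give the closed ball $B_r\subset\HH$ its weak topology, for which it is compact and metrizable.

\step{1}{Finitely many controls}
Fix a pair in $\mathcal L$ and put
\[
\mathcal E(x,u)=\|X^{x,u}(c)-a\|^2,\qquad\mathcal H(x,u)=\int_0^c\zeta(s,X^{x,u}(s))\dd s .
\]
By Gronwall's lemma, with a constant depending on the pair,
\[
\|X^{x,u}(t)-X^{x',u}(t)\|_2^2\le K\Big(\|\Re(t)(x-x')\|^2+\int_0^c\|\Re(s)(x-x')\|^2\dd s\Big).
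\]
Compactness of $\Re(t)$, (H2) and Vitali's theorem show that $\mathcal E(\cdot,u)$ and $\mathcal H(\cdot,u)$ are continuous from $B_r$ into $L^1(\Omega)$ and $L^1(\Omega;\HH)$.

The control that (H3) assigns to $x$ satisfies $\E\|\mathcal H(x,u)\|\le r-1$. Indeed, on $[0,t_0]$ the state is uncontrolled, and Jensen's inequality and Lemma \ref{apr} apply there with $\Lambda=0$. Hence there are a finite open cover $(O_i)$ of $B_r$ and controls $u_i$, vanishing on $[0,t_0]$, with
\begin{equation}\label{cover}
\E\int_0^c\|u_i\|^2\dd t\le\Lambda,\qquad\E\,\mathcal E(x,u_i)<2\eps,\qquad\E\|\mathcal H(x,u_i)\|<r-\tfrac12\qquad(x\in O_i).
\end{equation}

\step{2}{Mixing the controls}
Let $(\chi_i)$ be a continuous partition of unity subordinate to $(O_i)$, and put $I_i(x)=[\sum_{j<i}\chi_j(x),\sum_{j\le i}\chi_j(x))$. Let $U_k$ be the standard normal distribution function evaluated at $\sqrt k\,\beta(1/k)$. It is uniform on $(0,1)$ and independent of $\mathcal G_k=\sigma(\W(t)-\W(1/k):t\ge1/k)$. These $\sigma$-fields increase to $\mathcal F_c^\W$, up to null sets. For every interval $I\subset[0,1]$,
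\[
\big|\E[\Theta\one_{\{U_k\in I\}}]-|I|\,\E\Theta\big|\le2\,\E|\Theta-\E(\Theta\mid\mathcal G_k)|,
\]
and the right side tends to $0$ uniformly for $\Theta$ in a compact subset of $L^1(\mathcal F_c^\W)$.

For $1/k<t_0$, put $u^x=\sum_i\one_{\{U_k\in I_i(x)\}}u_i$. This control is adapted, and by uniqueness $X^{x,u^x}=X^{x,u_i}$ on $\{U_k\in I_i(x)\}$. By Step 1, the variables $\mathcal E(x,u_i)$ and $\|\mathcal H(x,u_i)\|$, $x\in B_r$, form a compact subset of $L^1$. So for one large $k$ and all $x\in B_r$, \eqref{cover} gives
\[
\E\int_0^c\|u^x\|^2\dd t\le\Lambda+1,\qquad\E\,\mathcal E(x,u^x)\le3\eps,\qquad\E\|\mathcal H(x,u^x)\|\le r .
\]
The map $x\mapsto\E\,\mathcal H(x,u^x)$ sends $B_r$ into itself, and it is continuous because $U_k$ has no atoms. The Schauder--Tychonoff theorem gives a fixed point, that is, a strong solution of the nonlocal problem for the chosen pair. If $f,g$ are Lipschitz, then $(f,g)\in\mathcal L$ and the proof is complete.

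\step{3}{Approximation and tightness}
Let $\pi_n$ be the metric projection onto the ball of radius $n$. Let $\varrho_n$ be a smooth probability density on $P_n\HH$ supported in the ball of radius $1/n$. Put
\[
f_n(t,x)=\int_{P_n\HH}f(t,\pi_nP_nx+y)\varrho_n(y)\dd y,
\]
and define $g_n$ in the same way. Then $(f_n,g_n)\in\mathcal L$, and $(f_n,g_n)(t,x_n)\to(f,g)(t,x)$ whenever $x_n\to x$. Let $(X_n,u_n)$ be the solution given by Step 2 for this pair. The numbers $r$ and $\Lambda$ do not depend on $n$.

By Lemma \ref{apr}, the $X_n$ are approximated in $L^2(\Omega\times J;\HH)$, uniformly in $n$, by step processes with values $P_mX_n(t_i)$ on a fixed grid. These processes lie in a fixed finite-dimensional subspace of $L^2(J;\HH)$ and have bounded second moments. By Chebyshev's inequality, the laws of the $X_n$ are tight on $L^2(J;\HH)$.

Encode $u_n$ by the coordinates $\int_0^q\langle u_n,y_j\rangle\dd t$, where $q\in J$ is rational and $(y_j)$ is an orthonormal basis of $\YY$. Their laws are tight on $\R^{\mathbb N}$. By Skorokhod's theorem we may pass to a subsequence and change the probability space so that, almost surely, $X_n\to X$ in $L^2(J;\HH)$, $\W_n\to\W$ in $C(J;\mathbb K)$, and all coordinates of $u_n$ converge. The equations are preserved, since they depend only on joint laws. By Fatou's lemma and weak compactness, the limiting coordinates are those of some $u$ with $\E\int_0^c\|u\|^2\dd t\le\Lambda+1$.

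\step{4}{Passage to the limit}
The increments of $\W$ after time $t$ are independent of $(\W(s),\int_0^sX,\int_0^su)_{s\le t}$, because independence passes to limits. Thus $\W$ is a Wiener process for the usual augmentation of the filtration generated by these three continuous processes. The processes $X$ and $u$ have progressively measurable versions for this filtration.

Fix $t$. By (R), the operator $v\mapsto z_v(t)$ is compact. It is therefore a norm limit of operators that depend on finitely many of the above coordinates, and so $z_{u_n}(t)\to z_u(t)$ in probability. By (H1) and Vitali's theorem, $f_n(\cdot,X_n)\to f(\cdot,X)$ and $g_n(\cdot,X_n)\to g(\cdot,X)$ in $L^2(J)$ almost surely. By (H2) and the second moment bound, $X_n(0)=h(X_n)\to h(X)$.

Lemma \ref{sto}(iii) now shows that $X_n(t)$ converges in probability to the right side of \eqref{mild} computed from $X$, $u$ and $x=h(X)$. Call this limit $\vartheta(t)$. It is adapted and mean-square continuous, and it equals $X$ almost everywhere. A progressively measurable version of it is a mild solution. Finally $a(\W_n)\to a(\W)$ in probability, because all $\W_n$ have the same law and $a$ can be approximated in that law by continuous maps. Fatou's lemma gives $\E\|\vartheta(c)-a\|^2\le3\eps$.
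\end{proof}

\section{Approximate controllability results}\label{main}
Fast steering may force the state to be very large, and unbounded coefficients feel this overshoot. We measure it with a gauge.

\begin{definition}
A gauge $\Phi$ is \emph{admissible} if for all $b\in\HH$, $\delta\in(0,c]$ and $\eps>0$ there is $v\in L^2(0,\delta;\YY)$ with
\begin{equation}\label{adm}
\|z_v(\delta)-b\|\le\eps,\qquad\int_0^\delta\Phi(\|z_v(t)\|)\dd t\le\eps .
\end{equation}
\end{definition}

\begin{lemma}\label{gauge}
Under (L2) there is an unbounded admissible gauge $\Phi_0$, depending only on $\Re$ and $C$. Under (L3) every gauge is admissible.
\end{lemma}
\begin{proof}
It suffices to achieve \eqref{adm} on a shorter interval, since a control can be delayed. The vectors $b$ for which \eqref{adm} can be achieved for all $\delta,\eps$ form a closed subspace, so it also suffices to treat a set with dense span.

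Assume (L2). For $j\le n$, choose a control whose response at time $c/n^2$ is within $1/n$ of $e_j$. Let $R_n\ge1$ be an increasing sequence such that $R_n$ bounds these responses on $[0,c/n^2]$. Then
\[
\Phi_0(\rho)=\sum_{k\ge1}\min\{1,2^{-k}\rho/R_k\}
\]
is an unbounded gauge with $\Phi_0(R_n)\le n$. For the chosen controls, the integral in \eqref{adm} is at most $c/n$.

Assume (L3), and let $\Phi$ be any gauge. Call $w\in C(J;\HH)$ \emph{cheap} if for every small $\eps>0$ there are $\delta\in(0,\eps]$ and $v\in L^2(J;\YY)$ with
\[
\int_0^\delta\Phi(\|z_v\|)\dd t\le\eps,\qquad\sup_{[\delta,c]}\|z_v-w\|\le\eps .
\]
If $w$ is cheap, \eqref{adm} can always be achieved for $b=w(0)$. By Lemma \ref{imp}, $\Re(\cdot)b$ is cheap for $b\in\overline{C\YY}$. It remains to show that the derivative of a cheap $C^1$ function $w$ is cheap.

For small $\eta$, take $\delta$ and $v$ corresponding to $\eps=\eta^2$. Extend $v$ and $z_v$ by zero to negative times. The control $(v-v(\cdot-\eta))/\eta$ has response $\tilde z=(z_v-z_v(\cdot-\eta))/\eta$. On $[\delta+\eta,c]$,
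\[
\|\tilde z-w'\|\le2\eta+\sup_{|t-s|\le\eta}\|w'(t)-w'(s)\|,
\]
while
\[
\int_0^{\delta+\eta}\Phi(\|\tilde z\|)\dd t\le2\int_0^{\delta+\eta}\Phi\Big(\frac{\|z_v\|}\eta\Big)\dd t\le2\Big(1+\frac1\eta\Big)\eta^2+2\eta\,\Phi\Big(\frac{1+\sup\|w\|}{\eta}\Big).
\]
Both bounds tend to zero with $\eta$, the second because $\Phi(\rho)=o(\rho)$.
\end{proof}

\begin{theorem}\label{thm}
Assume (R), (H1) and (H2). System \eqref{sys} is approximately controllable in each of the following cases.
\begin{enumerate}
\item[(a)] (L2) holds, $\|f\|+\|g\|^2\le K(1+\Phi_0(\|x\|))$, and $\|\zeta\|\le\tau_\zeta(t)+K\Phi_0(\|x\|)$, for some $K>0$.
\item[(b)] (L3) holds, $\|f\|=o(\|x\|)$ and $\|g\|=o(\|x\|^{1/2})$.
\item[(c)] $C$ has dense range.
\item[(d)] $\Pi=0$, (L1) holds, $\ker C^*$ is spanned by a unit vector $\nu\in\mathcal D(A^*)$, and
\[
\|f\|=o(\|x\|),\qquad\|g\|=o\big(\|x\|/\sqrt{\log\|x\|}\big).
\]
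\end{enumerate}
In each case, strong solutions suffice if $f$ and $g$ are Lipschitz in $x$ uniformly in $t$. Conversely, if $f$ and $g$ are bounded and \eqref{sys} is approximately controllable, then (L2) holds.
\end{theorem}

\begin{proof}
For sufficiency we verify (H3) and apply Theorem \ref{red}. Fix a simple target $a$ and $r>0$. All estimates and limits below are uniform over $(\tilde f,\tilde g)\in\mathcal L$ and $\|x\|\le r$. The constants $K$ do not depend on the parameters $m,\delta,\eps',\eta,N$ introduced below. The time $t_0\geq c/2$ is always so close to $c$ that $a$ is $\mathcal F^\W_{t_0}$-measurable.

Put $X^0=X^{x,0}$ and $b=a-X^0(t_0)$. By Lemma \ref{apr}, $\|b\|_2\le K$, and $\|(I-P_m)b\|_2\to0$ uniformly in $t_0$. For a control $u$ vanishing on $[0,t_0]$, write $X=X^{x,u}=X^0+z_u+D$. For $t\ge t_0$,
\begin{equation}\label{D}
D(t)=\int_{t_0}^t\Re(t-s)\big[(\tilde f(s,X)-\tilde f(s,X^0))\dd s+(\tilde g(s,X)-\tilde g(s,X^0))\dd\W\big],
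\end{equation}
and
\begin{equation}\label{err}
X(c)-a=[X^0(c)-X^0(t_0)]+D(c)+[z_u(c)-b].
\end{equation}
The first bracket tends to zero in $L^2$ as $t_0\to c$.

\step{1}{Cases (a) and (b)}
By Lemma \ref{gauge}, in both cases we may assume that the gauge $\Phi$ in (H2) is admissible and that $F+G^2\le K(1+\Phi)$. Let $t_0=c-\delta$. For $j\le m$ choose $v_j$ satisfying \eqref{adm} for the vector $e_j$, with tolerance $\eps'$. Put
\[
u(t)=\sum_{j\le m}\langle b,e_j\rangle v_j(t-t_0),\qquad t>t_0 .
\]
Then $\|z_u(c)-b\|_2\le Km\eps'+\|(I-P_m)b\|_2$, and
\[
\Theta:=\int_{t_0}^c\Phi(\|z_u\|)\dd t\le m\eps'(1+\|b\|).
\]
Since $\Phi(\|X\|)\le\Phi(\|z_u\|)+K(1+\|X^0\|+\|D\|)$, formula \eqref{D} and It\^o's isometry give
\[
\E\|D(t)\|^2\le K\Big(\E\Theta^2+\E\Theta+\delta+\int_{t_0}^t\E\|D(s)\|^2\dd s\Big).
\]
Take $\eps'=\delta/m$. Gronwall's lemma yields $\sup_t\E\|D(t)\|^2\le K\delta$, and hence $\E\int_{t_0}^c\Phi(\|X\|)\dd t\le K\delta$. Choose first $m$ large and then $\delta$ small. By \eqref{err}, (H3) holds, with $\Lambda=K\sum_j\|v_j\|_{L^2}^2$.

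\step{2}{Case (c)}
Here $P=I$. Let $t_0=c-\delta$ and $u=\one_{(t_0,t_0+\eta]}L_\eta b$, with $\eta<\delta$. Then $\|z_u\|\le M\|b\|$. Linear growth, \eqref{D} and Gronwall's lemma give $\sup_t\E\|D(t)\|^2\le K\delta$ and $\E\int_{t_0}^c\Phi(\|X\|)\dd t\le K\delta$. Moreover,
\[
\|z_u(c)-b\|_2\le K\big(\|(I-P_m)b\|_2+\|(\Re(\delta)-I)P_m\|+\|\Re_\eta(\delta)-\Re(\delta)\|\big).
\]
Choose $m$, then $\delta$, then $\eta$. This gives (H3) with $\Lambda=K\eta\|L_\eta\|^2$.

\step{3}{Case (d): the first impulse}
We push the one uncontrolled coordinate towards its target at a speed of order $N$, and correct all the other coordinates when it arrives.

We have $C^*A^*\nu\ne0$. Otherwise $\nu$ would be an eigenvector of $A^*$, so that $C^*T^*(t)\nu\equiv0$, contrary to (L1). Choose $v_0\in\YY$ with $\langle Cv_0,A^*\nu\rangle=4$. Fix $\delta$ so small that $\langle T(s)Cv_0,A^*\nu\rangle\ge3$ for $s\le\delta$, and put $t_0=c-2\delta$ and $t_1=c-\delta$. In Steps 3--5, $o(\cdot)$ refers to $N\to\infty$ with $\delta$ fixed.

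Put $\Delta_\eta(t)=\Re_\eta(t)-T(t)P$. By Lemma \ref{imp} we can choose $\eta=\eta(N)\le\min\{\delta/2,1/N\}$ with
\begin{equation}\label{eta}
N^2\Big(\int_0^c\|\Delta_\eta\|^2\dd t+\sup_{[\delta,c]}\|\Delta_\eta\|^2\Big)=o(1).
\end{equation}
Let $\varsigma\in\{-1,1\}$ be the sign of $\langle X^0(t_0)-a,\nu\rangle$, with $\varsigma=1$ when this number is zero. Put
\[
u^1=-\varsigma N\eta^{-1}\one_{(t_0,t_0+\eta]}v_0,\qquad z=z_{u^1},\qquad X^1=X^{x,u^1}=z+Y .
\]
Then $\|z\|\le KN$. Since $C^*\nu=0$, we have $\frac{\mathrm d}{\mathrm dt}\langle z,\nu\rangle=\langle z,A^*\nu\rangle$. Therefore
\begin{equation}\label{push}
\varsigma\langle z(t),A^*\nu\rangle\le-3N\one_{\{t\ge t_0+\eta\}}\quad(t_0\le t\le t_1),\qquad\varsigma\langle z(t_1),\nu\rangle\le-N\delta .
\end{equation}

Put $\alpha_N=\sup_\rho F(\rho)/(N+\rho)$ and $\kappa_N=\sup_\rho G(\rho)/(N+\rho)$. Treating $\rho\le\sqrt N$ and $\rho>\sqrt N$ separately, we obtain from the growth assumptions
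\[
\alpha_N+\kappa_N\sqrt{\log N}=o(1).
\]
Let $p=\log N\geq2$. The number $S=\sup_J\|Y(t)\|_p$ is finite, because the coefficients are Lipschitz and $u^1$ is bounded. Lemma \ref{sto}(i), applied for each fixed $t$, gives
\[
S\le Mr+K(\alpha_N+\kappa_N\sqrt p)(N+S).
\]
Hence $S=o(N)$. By Markov's inequality, for each fixed $\lambda>0$ and all large $N$,
\begin{equation}\label{tail}
\sup_{t\in J}\PP(\|Y(t)\|>\lambda N)\le\Big(\frac S{\lambda N}\Big)^{\log N}\le N^{-8}.
\end{equation}
By Lemma \ref{sto}(ii) and Gronwall's lemma, $X^1$ has continuous paths and $\E\sup_J\|X^1\|^4\le KN^4$.

\step{4}{Case (d): the hitting time}
For $t\ge t_0$ put $y(t)=\langle X^1(t)-a,\nu\rangle$, and let
\[
\tau=t_1\wedge\inf\{t\ge t_0:y(t)=0\}.
\]
If $y(\tau)\ne0$, then $\varsigma y(t_1)>0$, and \eqref{push} forces $\|Y(t_1)-a\|\ge N\delta$. As $a$ is bounded, \eqref{tail} and the fourth moment bound give
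\begin{equation}\label{hit}
\E\,y(\tau)^2\le KN^2N^{-4}=o(1).
\end{equation}

Next we bound $\ell=N\,\E(\tau-t_0)$. Take $\lambda=1/(1+\|A^*\nu\|)$. By \eqref{tail} and $S=o(N)$,
\[
\E\int_{t_0}^\tau\|Y\|\dd t\le\lambda\ell+o(1).
\]
Since $\nu\in\mathcal D(A^*)\cap\ker C^*$,
\[
\mathrm dy=\big(\langle z+Y,A^*\nu\rangle+\langle\tilde f(t,X^1),\nu\rangle\big)\dd t+\langle\nu,\tilde g(t,X^1)\dd\W\rangle ,
\]
where $\|\tilde f(t,X^1)\|\le\alpha_N(KN+\|Y\|)$. Optional stopping and \eqref{push} yield
\[
0\le\E[\varsigma y(\tau)]\le\E|y(t_0)|-3\ell+3N\eta+(\|A^*\nu\|+\alpha_N)(\lambda\ell+o(1))+K\alpha_N\ell .
\]
For large $N$ the right side is at most $K-\ell$, so $\ell\le K$. Thus $\E(\tau-t_0)\le K/N$ and $\E\int_{t_0}^\tau\|X^1\|\dd t\le K$. For every $\eps'>0$ we have $\Phi(\rho)\le\eps'\rho+K_{\eps'}$, and it follows that
\begin{equation}\label{before}
\E\int_{t_0}^\tau\Phi(\|X^1\|)\dd t=o(1).
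\end{equation}

\step{5}{Case (d): the second impulse}
Define the adapted control
\[
u=\one_{[0,\tau]}u^1+\one_{(\tau,\tau+\eta]}L_\eta(a-X^1(\tau)).
\]
Its norm in $L^2(\Omega\times J;\YY)$ is bounded in terms of $N$ and $\eta$, uniformly over the data. The state $X=X^{x,u}$ equals $X^1$ up to time $\tau$. Note that $X^1(\tau)+P(a-X^1(\tau))=a+y(\tau)\nu$. Hence the semigroup property gives, on $\{t>\tau\}$,
\begin{equation}\label{after}
\begin{split}
X(t)={}&T(t-\tau)(a+y(\tau)\nu)+\Delta_\eta(t-\tau)(a-X^1(\tau))\\
&+\int_{t_0}^t\one_{\{s>\tau\}}T(t-s)\big[\tilde f(s,X)\dd s+\tilde g(s,X)\dd\W\big].
\end{split}
\end{equation}
Put $\varphi(t)=\E[\one_{\{t>\tau\}}\|X(t)\|^2]$. Let $\varpi(t)$ be the same quantity for the term containing $\Delta_\eta$. By \eqref{eta} and $c-\tau\ge\delta$, we have $\int_{t_0}^c\varpi\dd t+\varpi(c)=o(1)$. From \eqref{hit} and \eqref{after},
\[
\varphi(t)\le K\Big(1+\varpi(t)+\int_{t_0}^t\varphi\dd s\Big),
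\]
so $\int_{t_0}^c\varphi\dd t\le K\delta+o(1)$. Together with \eqref{before}, this gives $\E\int_{t_0}^c\Phi(\|X\|)\dd t\le K\delta+o(1)$. Taking $t=c$ in \eqref{after}, we also get
\[
\E\|X(c)-a\|^2\le K\,\E\sup_{s\le2\delta}\|T(s)a-a\|^2+K\delta+o(1).
\]
Choose $\delta$ small and then $N$ large. This proves (H3).

\step{6}{The converse}
If (L2) fails, there are $\delta\in(0,c)$ and a unit vector $\nu$ with $C^*\Re^*(t)\nu=0$ on $[0,\delta]$. For every mild solution, \eqref{mild} then gives $\langle\vartheta(c),\nu\rangle=Z_1+Z_2$. Here $Z_1$ is $\mathcal F_{c-\delta}$-measurable, and $Z_2$ collects the integrals of $f$ and $g$ over $[c-\delta,c]$. Thus $\|Z_2\|_2\le K$ independently of the control. The increment $B=\beta(c)-\beta(c-\delta)$ is orthogonal to $Z_1$, so $\|\vartheta(c)-nB\nu\|_2\ge n\sqrt\delta-K$. For large $n$, the target $nB\nu$ cannot be approached.
\end{proof}

Neither of the conditions on $g$ in (b) and (d) can be relaxed from $o$ to $O$, even with a small constant.

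\begin{theorem}\label{sharp}
Let $\Pi=0$, $f=\zeta=0$ and $\kappa>0$. In each of the following cases there is a locally Lipschitz map $g:\HH\to\HH$, obeying the stated bound, such that some deterministic target cannot be approached when the noise is $g(\vartheta)\dd\beta$.
\begin{enumerate}
\item[(i)] $\dim(\ker C^*\cap\mathcal D(A^*))\ge2$, with the bound $\|g(x)\|^2\le\kappa(1+\|x\|)$.
\item[(ii)] $\dim(\ker C^*\cap\mathcal D(A^*))\ge1$, with the bound $\|g(x)\|^2\le\kappa(3+\|x\|)^2/\log(3+\|x\|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take orthonormal $\nu_1,\nu_2\in\ker C^*\cap\mathcal D(A^*)$. Put $k=1+\|A^*\nu_1\|+\|A^*\nu_2\|$ and $\rho_0=\kappa/(4k)$. Define
\[
y(x)=(\langle x,\nu_1\rangle-2\rho_0,\langle x,\nu_2\rangle),\qquad g(x)=\sqrt{\kappa(1+\|x\|)}\;\frac{y_1(x)\nu_2-y_2(x)\nu_1}{\max\{\rho_0,|y(x)|\}} .
\]
Along any solution, $y=y(\vartheta)$ is an It\^o process in $\R^2$. Its drift has norm at most $k\|\vartheta\|$, and its diffusion vector is orthogonal to $y$. By It\^o's formula, $|y|^2$ is absolutely continuous. While $\rho_0\le|y|\le2\rho_0$,
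\[
\frac{\mathrm d}{\mathrm dt}|y|^2\ge-4\rho_0k\|\vartheta\|+\kappa(1+\|\vartheta\|)>0 .
\]
Since $|y(\vartheta(0))|=2\rho_0$, we get $|y|\ge2\rho_0$ on $J$. Hence $\|\vartheta(c)-2\rho_0\nu_1\|\ge2\rho_0$ almost surely.

(ii) Take a unit vector $\nu\in\ker C^*\cap\mathcal D(A^*)$ and put $k=1+\|A^*\nu\|$. Let $\gamma(\rho)=\rho\sqrt{\kappa/\log\rho}$ and $g(x)=\gamma(3+\|x\|)\nu$. There is $K_1>0$ with
\begin{equation}\label{young}
k\rho s\le\tfrac18\gamma(\rho)^2+K_1s^2\log(3+s)\qquad(\rho\ge3,\ s\ge0).
\end{equation}
Indeed, if $k\rho s>\gamma(\rho)^2/8$, then $\sqrt\rho\le\rho/\log\rho<k's$ with $k'=8k/\kappa$, and so $\rho\le2k's\log(k's)$.

Along a solution put $y=\langle\vartheta,\nu\rangle$ and $\rho=3+\|\vartheta\|$. Then $y$ has diffusion coefficient $\gamma(\rho)$ and a drift of modulus at most $k\rho$. Let $\delta=\min\{c,1/(4K_1)\}$ and $0<\eps\le1$. On $[c-\delta,c]$ define
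\[
p(t)=2-\frac{c-t}{2\delta}\in[\tfrac32,2],\qquad Y=\sqrt{1+y^2/\eps^2},\qquad V=Y^{p(t)} .
\]
We have $\partial_tV\ge2K_1V\log Y$, $|\partial_yV|\le p\eps^{-1}Y^{p-1}$ and $\partial_y^2V\ge\frac p2\eps^{-2}Y^{p-2}$. The It\^o drift of $V$ is therefore at least
\[
2K_1V\log Y+p\eps^{-2}Y^{p-2}\big(\tfrac14\gamma(\rho)^2-k\rho\,\eps Y\big).
\]
Apply \eqref{young} with $s=\eps Y$, and use $\log(3+\eps Y)\le2+\log Y$, $\gamma^2\ge\kappa$ and $Y^{p-2}\ge1/V$. The drift is at least
\[
-4K_1V+\frac{\kappa}{8\eps^2V}\ \ge\ -(4K_1+1)V+\frac{\sqrt{\kappa/2}}\eps .
\]
Since $\E\sup_Jy^2<\infty$, we may localize and take expectations. This gives
\[
1+\frac{\E\,y(c)^2}{\eps^2}=\E V(c)\ge\frac{k_1}\eps,\qquad k_1=\delta e^{-(4K_1+1)\delta}\sqrt{\kappa/2}.
\]
With $\eps=\min\{1,k_1/2\}$ we obtain $\E\|\vartheta(c)\|^2\ge k_1\eps/2$ for every control. The target $0$ cannot be approached.
\end{proof}

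\begin{corollary}
Let $\Pi=0$, and assume (R) and (L1). Suppose that $\ker C^*\subset\mathcal D(A^*)$ has finite dimension $d\ge1$. Put
\[
\psi_1(\rho)=\rho/\sqrt{\log\rho},\qquad\psi_d(\rho)=\sqrt\rho\quad(d\ge2).
\]
System \eqref{sys} is approximately controllable whenever (H1) and (H2) hold, $\|f\|=o(\|x\|)$ and $\|g\|=o(\psi_d(\|x\|))$. For every $\kappa>0$, it fails to be so for $f=\zeta=0$ and some locally Lipschitz $g$ with $\|g(x)\|\le\kappa\psi_d(3+\|x\|)$.
\end{corollary}
\begin{proof}
By Theorems \ref{thm} and \ref{sharp}, we only need to verify (L3). The space $\overline{C\YY}$ has finite codimension, so its intersection $E$ with the dense subspace $\bigcap_k\mathcal D(A^k)$ is dense in it. Let $S$ be the span of the spaces $A^kE$, $k\ge0$. Then $S^\perp\subset\ker C^*\subset\mathcal D(A^*)$, and $A^*S^\perp\subset S^\perp$ because $AS\subset S$. Being finite-dimensional, $S^\perp$ is invariant under $T^*$. Hence $C^*T^*(t)$ vanishes on $S^\perp$, and (L1) gives $S^\perp=\{0\}$.
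\end{proof}

\section{Examples}\label{ex}
\begin{example}[Heat equation with memory]
Let $A$ be the Dirichlet Laplacian on $\HH=L^2(0,\pi)$, with $Ae_n=-n^2e_n$. Let $\Pi(t)=\theta(t)A$, where $\theta$ and $\theta'$ are bounded and uniformly continuous. Then (R) holds. Let $f,\zeta,g$ be the superposition operators of continuous functions $f_0,\zeta_0,g_0:\R\to\R$, with noise $g\dd\beta$, and suppose that
\[
|f_0(s)|+|\zeta_0(s)|+g_0(s)^2=o(|s|)\qquad(|s|\to\infty).
\]
Then $\|f\|+\|\zeta\|+\|g\|^2=o(\|x\|)$.

Consider first the operator $Cu=2u_2e_1+\sum_{n\ge2}u_ne_n$ from \cite[Section 5]{Ly}. Its range contains $e_n$ for $n\ge3$ and $b=2e_1+e_2$. Since $\Re'(0)b=-2e_1-4e_2$, (L3) holds and Theorem \ref{thm}(b) applies. Here $\ker C^*=\R(e_1-2e_2)$. So for $\theta=0$, part (d) allows $g_0(s)=o(|s|/\sqrt{\log|s|})$, as one sees by splitting the integral $\|g(x)\|^2$ at the level $|x(\cdot)|=\|x\|^{1/2}$.

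For smooth $\theta$, a single scalar control suffices in (b). Take $Cu=ub$ with $b=\sum_ne^{-n^2}e_n$. By \eqref{res}, the functions $w_j=\Re(\cdot)A^jb$ satisfy $w_j'=w_{j+1}+\theta*w_{j+1}$. They are therefore smooth, and $w_0^{(k)}(0)$ equals $A^kb$ plus a combination of lower powers. If $x$ is orthogonal to all $A^kb$, the function $\sum_ne^{-n^2(1+t)}\langle x,e_n\rangle$, analytic for $t>-1$, has zero Taylor series at $0$. Hence $x=0$, and (L3) holds.
\end{example}

The remaining examples justify the four adjustments listed in the introduction. In all of them $c=1$.

\begin{example}[The expectation in $h$ cannot be dropped]
Let $\mathrm d\vartheta=u\dd t+\mathrm d\beta$ in $\R$ and $\zeta=\arctan$. In the Brownian filtration, $\vartheta(0)=x$ is deterministic. For any square-integrable adapted $u$, the law of $\vartheta-x$ is absolutely continuous with respect to Wiener measure \cite[Chapter 7]{LS}. The variable $\int_0^1\arctan(x+\beta(s))\dd s$ has no atoms, since it is strictly increasing in $\beta(1)$ when the bridge $\beta(s)-s\beta(1)$ is fixed. Hence the event $\vartheta(0)=\int_0^1\zeta(\vartheta(s))\dd s$ has probability zero, whatever the control.
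\end{example}

\begin{example}[Strong solutions need not exist]
This example is modelled on the flows of \cite{LR}. Take $\HH=\YY=\R^3$, $C=I$, $A=\Pi=0$ and $f=\zeta=0$. Identify $\mathcal Q^{1/2}\mathbb K$ with $L^2(\R^3;\R^3)$. For $t>0$ let $\phi_t$ be the $L^2$-normalized indicator of the ball of radius $t/2$, and put $g(t,x)\psi=\int\phi_t(y-x)\psi(y)\dd y$. This coefficient is bounded and Carath\'eodory. Moreover $g(t,x)g(t,x')^*$ equals $I$ for $x=x'$ and $0$ for $|x-x'|\ge t$.

Suppose that $(u,\vartheta)$ is a strong solution. Replace the increments of $\W$ on $[0,1/n]$ by an independent copy, and let $(u^n,\vartheta^n)$ be the resulting solution. By martingale convergence along $(\mathcal G_n)$, we have $u^n\to u$ and $\vartheta^n(1)\to\vartheta(1)$ in $L^2$. Put
\[
D_n=(\vartheta-\vartheta^n)/\sqrt2,\qquad\tau_n=1\wedge\inf\{t\ge1/n:|D_n(t)|\le t\}.
\]
Continue $D_n$ after $\tau_n$ with independent Brownian increments. By L\'evy's theorem, the new process is a standard Brownian motion $B$ plus a drift of modulus at most $|u-u^n|$. Its relative entropy with respect to Wiener measure is at most $\frac12\E\int_0^1|u-u^n|^2\dd t$ \cite[Proposition 1]{Le}. By Pinsker's inequality, its law tends to Wiener measure in total variation.

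By time inversion and transience, $q=\PP(|B(t)|>t\text{ for all }t\in(0,1])>0$. On the corresponding event for the continued process, $\tau_n=1$ and $|D_n(1)|>1$. Thus $\liminf\PP(|D_n(1)|>1)\ge q$, a contradiction. No control admits a strong solution.
\end{example}

\begin{example}[(L1) is not sufficient]
Take $\HH=\R^2$, $A=0$, $Cu=(u,0)$ and $\Pi(t)x=(0,\theta(t)x_1)$. Let $\theta\ge0$ be smooth, nonzero and supported in $(1/2,1)$. Then $\Re(t)C1=(1,\int_0^t(t-s)\theta(s)\dd s)$, so (L1) holds. Let $f=\zeta=0$, and let the noise be $(0,1)\dd\beta$. Then $\vartheta_2(1)$ is an $\mathcal F_{1/2}$-measurable variable plus $\beta(1)-\beta(1/2)$. Hence $\E|\vartheta(1)-a|^2\ge1/2$ for every deterministic $a$.
\end{example}

\begin{example}[(L2) does not allow every sublinear $\zeta$]
Take $\HH=\YY=L^2(\R)$ and $A=\partial_\xi^2-|\xi|$, and let $C$ be multiplication by $\one_{(-1,0)}$. Let $\Pi=0$ and $f=g=0$. The semigroup is compact and self-adjoint, and no eigenfunction vanishes on an interval, so (R) and (L2) hold. Put $\phi(\xi)=e^{-|\xi|}$ and $\zeta(x)=(\alpha_0+\|x\|^{1/2})\phi$ with $\alpha_0\ge1$. Every solution has $\vartheta(0)=\alpha\phi$, where $\alpha=\alpha_0+\E\int_0^1\|\vartheta\|^{1/2}\dd t$.

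Suppose that $\E\|\vartheta(1)\|^2\le1/4$. By Markov's inequality, some sample path has $\|\vartheta(1)\|\le1$ and $\int_0^1\|\vartheta\|^{1/2}\dd t\le2\alpha$. For this path put $z=\vartheta-\alpha T(\cdot)\phi$, extended by zero to $t<0$. Then $|z|$ is a subsolution of the heat equation in $\xi>0$. Moser's mean value inequality, which holds for every positive exponent \cite[Section 5.2]{SC}, gives
\[
\sup_{t\le1}|z(t,1)|\le K\Big(\int_0^1\!\!\int_0^2|z|^{1/2}\dd\xi\dd t\Big)^2\le K\alpha^2 .
\]
Comparison with $K\alpha^2e^{\lambda^2t-\lambda(\xi-1)}$, $\lambda>0$, yields $|z(1,\xi)|\le K\alpha^2e^{-(\xi-1)^2/4}$ for $\xi>1$. The Feynman--Kac formula gives $T(1)\phi(\xi)\ge ke^{-2|\xi|}$ with $k>0$. On the unit interval starting at $\frac14\log\alpha$ we therefore have
\[
\vartheta(1,\xi)\ge ke^{-2}\sqrt\alpha-K\alpha^2e^{-(\frac14\log\alpha-1)^2/4}>1
\]
if $\alpha_0$ is large. This contradicts $\|\vartheta(1)\|\le1$, so the target $0$ cannot be approached.
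\end{example}

\section{Conclusion}
With a compact resolvent and a nonlocal condition imposed in the mean, uniform boundedness of the nonlinear terms is not needed for approximate controllability. The admissible growth is governed by the linear part. For memoryless systems with a finite-dimensional $\ker C^*\subset\mathcal D(A^*)$, the critical growth of the noise changes between corank one and corank two. Parts (a)--(c) of Theorem \ref{thm} allow memory. Part (d) and the sharpness results are proved only for $\Pi=0$, and we have not determined the critical growth for a given nonzero kernel.

\end{document}
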